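# Multi-path Utility Maximization with Uncoordinated User Clocks: A Sharp Threshold for Small Step-Sizes

Claude

*Autonomous unpublished manuscript*

***Abstract*—The proximal algorithm of Lin and Shroff for multi-path utility maximization has all users refresh their auxiliary rates together, once every $K$ price updates. We ask how irregular these refreshes may be. Let each user follow its own finite-state Markov clock, and let $D_i$ be the product of its relaxation parameter and the long-run variance-to-mean ratio of its refresh count. Assume bounded rates, strict feasibility, and utilities that are linear or have negative second derivative near the optimum. If every $D_i<2$, then for all sufficiently small link step-sizes the algorithm converges almost surely and geometrically from every starting point. The clocks may depend on one another. The constant 2 is sharp. For every clock with $D>2$ there is a network on which independent copies of that clock cause persistent route flapping for all sufficiently small step-sizes. Single-path users with strongly concave utilities need no bound on $D_i$.**

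## I. Introduction

We study online solutions of the multi-path utility maximization problem

$$\max_{x\in\mathcal C}\ f(x)=\sum_{i=1}^I f_i\Big(\sum_{j=1}^{J(i)}x_{ij}\Big)\quad\text{subject to } Ex\le R. \tag{1}$$

Here $x_{ij}$ is the rate of user $i$ on its $j$-th path, $E$ is the routing matrix, and $R$ is the vector of link capacities. The set $\mathcal C$ is the product of the sets $\mathcal C_i=\{x_i\ge0: m_i\le\sum_jx_{ij}\le M_i\}$.

The objective is flat in the directions that move traffic between the paths of one user, so plain price-based control makes routes oscillate. Lin and Shroff [1] remove the oscillation by tying each user's rates to an auxiliary vector $y_i$. The links update their prices $K$ times, and every user then moves $y_i$ a fraction $\beta_i$ of the way toward its current best response. We call this move a *refresh*. For each fixed $K$, the algorithm converges when the link step-sizes are small.

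The network therefore never has to detect the end of an inner loop. It must still count to $K$ in unison. A real user is more likely to refresh when a timer fires or some local event occurs, and such events may be bursty. *How irregular can the refreshes be before the oscillation returns?*

One might expect small link step-sizes to average out any stationary irregularity. We show that this is false, and we identify the quantity that decides the matter. Let $N_i(n)$ count the refreshes of user $i$ during $n$ price updates, and define its *dispersion*

$$D_i=\beta_i\lim_{n\to\infty}\frac{\operatorname{Var}N_i(n)}{\mathbf E N_i(n)}. \tag{2}$$

Our results concern finite-state Markov clocks, and problems that satisfy the regularity assumptions (H1)–(H2) of Section III.

1) If every $D_i<2$, the algorithm converges globally, almost surely and geometrically for all sufficiently small constant step-sizes (Proposition 5). Each user can check its own condition without knowing the network or the other clocks. We do not assume a unique optimum or strict complementarity.

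2) If a clock has $D>2$, there is a network with logarithmic utilities and two-hop paths on which independent copies of the clock defeat *all* sufficiently small step-sizes (Proposition 8). Every path has optimal rate 1, yet almost surely some path is almost emptied infinitely often. If $D>4$, one user and two links suffice.

3) A single-path user with a strongly concave utility may have any dispersion (Proposition 5). In this sense the restriction comes from multi-path routing.

Section II gives examples and reviews earlier work, and Section III defines the algorithm. Sections IV and V treat the two sides of the threshold.

## II. Examples and Related Work

*Example 1 (periodic clocks):* Suppose that each user follows a periodic refresh pattern, with its own period and phase. Then $D_i=0$, and every $\beta_i\in(0,1]$ is allowed. In particular, users need not agree on $K$.

*Example 2 (memoryless clocks):* Suppose that user $i$ refreshes with probability $\lambda_i>0$ in each slot, independently over time. Then $D_i=\beta_i(1-\lambda_i)<1$. Such clocks never reach the threshold.

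*Example 3 (a random number of dual updates):* Suppose that a user draws a new bounded $K$ independently after each refresh. The variance formula for renewal processes gives

$$D=\beta\operatorname{Var}(K)/(\mathbf EK)^2.$$

Let $K=1$ with probability $0.9$ and $K=31$ otherwise, so that $D=81\beta/16$. By [1], either value of $K$ alone gives convergence for small step-sizes. The mixture is safe on all the networks considered here if $\beta<32/81$, and fails on some of them if $\beta>32/81$. With $\beta=1$ it fails on two parallel links.

### A. Related Work

The analysis in [1] assumes a common, fixed $K$ and leaves asynchronous operation to future work. That paper also finds a resonance peak in the response of the rates to additive measurement noise. Our question starts from that observation, because irregular refreshes excite the same lightly damped oscillation *multiplicatively*. Zhang et al. [2] adapt the single-loop algorithm to power allocation. Chen and Loris [3] prove convergence of a related nested method with a fixed number of inner steps and averaged inner iterates.

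Randomized block-coordinate primal-dual methods [4], [5], [6] cover general convex problems and come with explicit step-sizes. Their activations are drawn independently over time, as in Example 2. Shah and Avrachenkov [7] analyze ADMM with Markov activation, but assume smooth, strongly convex objectives. Projective splitting [8] tolerates deterministic activation patterns with bounded gaps, but its projection step uses inner products over the whole system. We know of no earlier sharp condition on the temporal variability of the activations in a primal-dual method of the present kind.

Our tools are borrowed from several places. Correcting a Lyapunov function by solutions of Poisson equations is the perturbed test function method [9]. The leading part of our Lyapunov function is the one in [1], and our error bound rests on a theorem of Robinson [10]. It is classical that weak parametric noise feeds energy into a linear oscillator [11], [12], and the constant 4 for a single user agrees with those calculations. What we add is the constant 2 for networks, with a global proof for the constrained nonlinear algorithm and a matching almost-sure counterexample.

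## III. The Distributed Algorithm

We make two assumptions.

**(H1)** Each $M_i$ is finite. Each $f_i:\mathbb R\to[-\infty,\infty)$ is concave and upper semicontinuous. Some $x^\circ\in\mathcal C$ has $f(x^\circ)$ finite and $Ex^\circ<R$.

**(H2)** For some optimal $x^*$, each $f_i$ is either affine, or $C^2$ with $f_i''<0$ near $\sum_jx^*_{ij}$.

Linear and logarithmic utilities are covered. Under (H1), the optimal primal-dual pairs form a nonempty compact convex set $\mathcal S=\mathcal S_y\times\mathcal S_q$.

Fix constants $c_i>0$ and a positive diagonal matrix $A$. The link step-sizes are the diagonal entries of $\varepsilon A$. Given prices $q$, the users' best response is

$$x(y,q)=\operatorname*{argmax}_{x\in\mathcal C}\Big\{f(x)-\langle q,Ex\rangle-\sum_i\frac{c_i}2|x_i-y_i|^2\Big\}.$$

**Algorithm $\mathcal U$:** Start from $y(0)\in\mathcal C$ and $q(0)\ge0$. In slot $n$:

U1) Set $x(n)=x(y(n),q(n))$ and $q(n+1)=[q(n)+\varepsilon A(Ex(n)-R)]^+$.

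U2) Set $z(n)=x(y(n),q(n+1))$ and $y_i(n+1)=y_i(n)+b_i(n)(z_i(n)-y_i(n))$.

Algorithm $\mathcal A$ of [1] is the case where $b_i(n)=\beta_i$ if $K$ divides $n+1$, and $b_i(n)=0$ otherwise.

Replace $x_i,y_i$ by $\sqrt{c_i}\,x_i,\sqrt{c_i}\,y_i$ and $q$ by $A^{-1/2}q$, and rescale the data accordingly. This preserves (H1)–(H2), so from now on $c_i=1$ and $A$ is the identity.

### A. Clocks

The clock of user $i$ is a finite irreducible Markov chain $X_i(n)$, possibly periodic, with transition matrix $P_i$ and stationary law $\pi_i$. The clocks are adapted to a common filtration $(\mathcal F_n)$, and the law of $X_i(n+1)$ given $\mathcal F_n$ is $P_i(X_i(n),\cdot)$. Their joint law is otherwise arbitrary. We write $\mathbf E_n$ for expectation given $\mathcal F_n$.

We take $b_i(n)=b_i(X_i(n))$, where the function $b_i$ has values in $[0,1]$ and mean $\bar b_i=\pi_ib_i>0$. Define

$$D_i=\frac1{\bar b_i}\lim_{n\to\infty}\frac1n\operatorname{Var}\sum_{k<n}b_i(k).$$

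This is (2) when $b_i$ takes only the values $0$ and $\beta_i$.

We next define some functions of the clock state, dropping the index $i$. Recall that the Poisson equation $Ph-h=g$ has a solution whenever $\pi g=0$. Let

$$\varphi-P\varphi=b-\bar b,\qquad \pi\varphi=0,\qquad \nu=P(\varphi^2)-(P\varphi)^2.$$

Up to a bounded term, $\sum_{k<n}(b(k)-\bar b)$ is a martingale with increments $\varphi(X(k+1))-P\varphi(X(k))$. Hence

$$\bar bD=\pi\nu=\pi(b^2)-\bar b^2+2\pi(bP\varphi). \tag{3}$$

For a parameter $\delta\in[0,\frac12)$, put

$$\rho=\frac\varphi{\bar b}-\frac12+\delta,\qquad a=-\frac12-\frac b{2\bar b}+\frac{b^2}{2\bar b}+bP\rho.$$

The definition of $\varphi$ and (3) give

$$P\rho-\rho=1-\frac b{\bar b},\qquad \pi a=\frac D2-1+\delta\bar b. \tag{4}$$

The second identity is the source of the threshold. Finally, choose $\psi$ and $\chi$ with

$$P\psi-\psi=\varphi/\bar b,\qquad P\chi-\chi=\pi a-a. \tag{5}$$

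## IV. Convergence below the Threshold

We omit the slot index and mark the next slot by a prime. Let $E_i$ consist of the columns of $E$ that belong to user $i$. Write

$$p=E^Tq,\qquad e=Ex-R,\qquad u=x-y,\qquad v=\frac{q'-q}\varepsilon=\max\{e,-q/\varepsilon\}.$$

We measure progress by the residual

$$Q=|u|^2+\varepsilon|v|^2.$$

Note that $y',q',u',v'$ are all $\mathcal F_n$-measurable. In this section, constants in $O(\cdot)$ depend on the problem and the clocks. They do not depend on $\varepsilon\in(0,1]$ or on the state.

Given a reference point $(y^*,q^*)\in\mathcal S$, write $\tilde y=y-y^*$, $\tilde x=x-y^*$, $\tilde q=q-q^*$ and $\tilde p=E^T\tilde q$. Let $F_i(x_i)=f_i(\sum_jx_{ij})$ on $\mathcal C_i$, and $F_i=-\infty$ elsewhere. Define

$$d_i(y_i,p_i)=\max_{x_i}\Big\{F_i(x_i)-F_i(y_i^*)-\langle p_i,x_i-y_i^*\rangle-\tfrac12|x_i-y_i|^2\Big\}.$$

The maximizer is the proximal map of $-F_i$ at $y_i-p_i$, which is firmly nonexpansive. By the standard properties of Moreau envelopes, $d_i$ is concave in $y_i$ and has the Lipschitz gradients $\nabla_{y_i}d_i=u_i$ and $\nabla_{p_i}d_i=-\tilde x_i$.

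*Lemma 1:* Fix a user and drop its index.

1) $\langle\tilde p,\tilde x\rangle\le-d-\frac12|u|^2$ and $\langle\tilde y,u\rangle\le d-\frac12|u|^2$.

2) Let $y^+=y+bu$ with $b\in[0,1]$. Let $u^+$ be the value of $u$ at $(y^+,p)$, and let $\gamma=|u|^2-|u^+|^2$. Then
$$0\le b|u|^2-[d(y^+,p)-d(y,p)]\le\gamma.$$

3) If $F$ is $\mu$-strongly concave, then $\gamma\ge b\mu|u|^2/(1+\mu)$.

*Proof:* The first inequality of part 1 follows from the optimality condition $F(x)-F(y^*)\le\langle p^*,\tilde x\rangle$, where $p^*=p-\tilde p$. The maximand defining $d$ is 1-strongly concave and equals $-\frac12|\tilde y|^2$ at $y^*$. Thus $d\ge\frac12|\tilde x|^2-\frac12|\tilde y|^2$, which is the second inequality.

For part 2, assume $b>0$. Concavity in $y$ gives
$$b\langle u,u^+\rangle\le d(y^+,p)-d(y,p)\le b|u|^2.$$
Firm nonexpansiveness gives $|u-u^+|^2\le b\langle u,u-u^+\rangle$. Therefore
$$\gamma=2\langle u,u-u^+\rangle-|u-u^+|^2\ge b\langle u,u-u^+\rangle.$$

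In part 3 the proximal map has Lipschitz constant $1/(1+\mu)$, so $|u^+|\le(1-b+\frac b{1+\mu})|u|$. ■

The next lemma is proved in the Appendix. It is the only place where (H2) is used.

*Lemma 2:* For $y\in\mathcal C$ and $q\ge0$,
$$\min\{1,\operatorname{dist}((y,q),\mathcal S)\}=O(|u|+|v|).$$

The residual can change abruptly, either at a refresh or when a price reaches zero. We show that both changes are decreases, up to a small error. Let

$$\hat u=z-y,\qquad \hat v=\max\{e,-q'/\varepsilon\},\qquad \gamma_i=|\hat u_i|^2-|u_i'|^2,\qquad \Gamma=\sum_i\gamma_i+\varepsilon|v-\hat v|^2.$$

Lemma 1, applied at $(y_i,p_i')$, shows that $\gamma_i\ge0$.

*Lemma 3:* $Q'\le Q-\Gamma+O(\sqrt\varepsilon\,Q)$.

*Proof:* We have $|\hat u-u|\le|p'-p|=O(\varepsilon|v|)$. Hence $|y'-y|$ and $|x'-x|$ are $O(\sqrt Q)$, and

$$|\hat u_i|^2=|u_i|^2+O(\sqrt\varepsilon\,Q),\qquad |v'-\hat v|\le|e'-e|=O(\sqrt Q). \tag{6}$$

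If $e_l\ge0$, then $\hat v_l=v_l$. If $e_l<0$, then $q_l'\le q_l$, so $v_l\le\hat v_l\le0$. It follows that $|\hat v|^2+|v-\hat v|^2\le|v|^2$. By (6), $\varepsilon|v'|^2=\varepsilon|\hat v|^2+O(\sqrt\varepsilon\,Q)$. Adding the estimates proves the lemma. ■

Now suppose that every $D_i<2$. By (4), we can fix $\delta\in(0,\frac12)$ so that every $\pi_ia_i<0$. Put $\tau_i=\varepsilon\langle E_i\tilde y_i,v\rangle$ and

$$U=\frac{|\tilde q|^2}{2\varepsilon}+\sum_i\Big[\frac{|\tilde y_i|^2}{2\bar b_i}+\rho_id_i+\psi_i\tau_i+\chi_i|u_i|^2\Big], \tag{7}$$

where $\rho_i,\psi_i,\chi_i$ are evaluated at the current clock state.

*Lemma 4:* Let the reference point minimize $U$ over $\mathcal S$ in the current slot, and evaluate $U'$ with the same reference point. Then $|\tilde y|=O(|u|+|v|)$, and

$$\mathbf E_nU'-U\le\sum_i(\pi_ia_i)|u_i|^2-\delta\varepsilon|v|^2+O\big(\Gamma+\sqrt{Q\Gamma}+\sqrt\varepsilon\,Q\big). \tag{8}$$

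*Proof:* Only the first term of (7) depends on $q^*$, so $|\tilde q|=\operatorname{dist}(q,\mathcal S_q)$. Every $y^*\in\mathcal S_y$ maximizes $F_i(\cdot)-\langle E_i^Tq^*,\cdot\rangle$ in its $i$-th block, so the value of this function at $y_i^*$ is constant on $\mathcal S_y$. As a function of $y^*\in\mathcal S_y$, therefore,

$$U=\text{const}+\sum_i\frac{|y_i-y_i^*|^2}{2\bar b_i}+\langle g,y^*\rangle,\qquad |g|=O(|\tilde q|+\varepsilon|v|).$$

In particular a minimizer exists. Comparing it with the point of $\mathcal S_y$ nearest to $y$ gives $|\tilde y|=O(\operatorname{dist}(y,\mathcal S_y)+|g|)$. Since also $|\tilde y|\le\operatorname{diam}\mathcal C$, Lemma 2 yields $|\tilde y|=O(|u|+|v|)$. Consequently

$$\sqrt\varepsilon\,(|\tilde y|+|\tilde x|)=O(\sqrt Q). \tag{9}$$

Below, $\approx$ and $\lesssim$ denote equality and inequality up to the error term in (8).

*The links.* Let $h=\langle q',R-Ey^*\rangle\ge0$. The projection inequality and complementary slackness give
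$$\langle\tilde q',v\rangle\le\langle\tilde q',e\rangle=\langle\tilde p',\tilde x\rangle-h.$$
Also $\langle p_i'-p_i,\tilde x_i\rangle\approx\tau_i$. By part 1 of Lemma 1,

$$\frac{|\tilde q'|^2-|\tilde q|^2}{2\varepsilon}=\langle\tilde q',v\rangle-\frac\varepsilon2|v|^2\lesssim\sum_i\Big(-d_i+\tau_i-\frac12|u_i|^2\Big)-h-\frac\varepsilon2|v|^2. \tag{10}$$

*The users.* The formula for $\nabla_{p_i}d_i$ gives $d_i(y_i,p_i')\approx d_i-\tau_i$. Apply parts 1 and 2 of Lemma 1 at $(y_i,p_i')$ and use (6). We obtain

$$\frac{|\tilde y_i'|^2-|\tilde y_i|^2}{2\bar b_i}\lesssim\frac{b_i}{\bar b_i}\Big(d_i-\tau_i-\frac12|u_i|^2\Big)+\frac{b_i^2}{2\bar b_i}|u_i|^2 \tag{11}$$

and $d_i'-d_i\approx-\tau_i+b_i|u_i|^2$.

*The correction terms.* By (6), $|u_i'|^2\approx|u_i|^2$. By (6) and (9),

$$\tau_i'-\tau_i=\varepsilon\langle E_i(y_i'-y_i),v'\rangle+\varepsilon\langle E_i\tilde y_i,v'-\hat v\rangle+\varepsilon\langle E_i\tilde y_i,\hat v-v\rangle\approx0.$$

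Indeed, the first two terms are $O(\sqrt\varepsilon\,Q)$ and the third is $O(\sqrt{Q\Gamma})$. Hence (4) and (5) give

$$\begin{aligned}
\mathbf E_n[\rho_i'd_i']-\rho_id_i&\approx(1-b_i/\bar b_i)d_i+(P_i\rho_i)(-\tau_i+b_i|u_i|^2),\\
\mathbf E_n[\psi_i'\tau_i']-\psi_i\tau_i&\approx(\varphi_i/\bar b_i)\tau_i,\\
\mathbf E_n[\chi_i'|u_i'|^2]-\chi_i|u_i|^2&\approx(\pi_ia_i-a_i)|u_i|^2.
\end{aligned} \tag{12}$$

Add (10)–(12). The terms in $d_i$ cancel, and the coefficient of $|u_i|^2$ is $\pi_ia_i$. The coefficient of $\tau_i$ is
$$1-b_i/\bar b_i-P_i\rho_i+\varphi_i/\bar b_i=\tfrac12-\delta,$$
which is the same for all users. Thus

$$\mathbf E_nU'-U\lesssim\sum_i(\pi_ia_i)|u_i|^2+\Big(\frac12-\delta\Big)\sum_i\tau_i-h-\frac\varepsilon2|v|^2. \tag{13}$$

It remains to bound $\sum_i\tau_i\approx\varepsilon\langle E\tilde x,v\rangle$. If $v_l=e_l$, then
$$\varepsilon(E\tilde x)_lv_l=\varepsilon v_l^2+(R-Ey^*)_l(q_l'-q_l)\le\varepsilon v_l^2+(R-Ey^*)_l\,q_l'.$$
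Otherwise $e_l<0$ and $q_l'=0$, so $\hat v_l=0$. In that case $v_l=v_l-\hat v_l$, and the term is $O(\sqrt{Q\Gamma})$ by (9). Hence $\sum_i\tau_i\lesssim\varepsilon|v|^2+h$, and (13) gives (8). ■

We can now prove the first main result.

*Proposition 5:* Assume (H1)–(H2). Suppose that each user either has $D_i<2$, or has a single path and a utility that is strongly concave on $[m_i,M_i]$. Then there is $\varepsilon_0>0$, depending on the problem and on the individual clocks, such that the following holds for every $\varepsilon\in(0,\varepsilon_0)$. From every initial state, $(y(n),q(n))$ converges almost surely, at a geometric rate, to a point of $\mathcal S$. The rates $x(n)$ converge to the same limit as $y(n)$.

*Proof:* Consider first a user of the second kind. Choose $k_i$ with $\pi_ia_i-k_i\bar b_i<0$, and define $\chi_i$ by (5) with $a_i-k_ib_i$ in place of $a_i$. In (8), this replaces $\pi_ia_i$ by that negative number and leaves an extra term $k_ib_i|u_i|^2$. By part 3 of Lemma 1 and (6), the extra term is $O(\Gamma+\sqrt\varepsilon\,Q)$.

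In all cases, then, (8) and Young's inequality give constants $c,\Lambda>0$, independent of $\varepsilon$, with
$$\mathbf E_nU'-U\le-2cQ+\Lambda\Gamma+O(\sqrt\varepsilon\,Q).$$
Let $W=\min_{\mathcal S}U+\Lambda Q$. Minimizing again in the next slot can only lower $U'$. By Lemma 3, for all small $\varepsilon$,

$$\mathbf E_nW(n+1)\le W(n)-cQ(n). \tag{14}$$

Fix such an $\varepsilon$. The vectors $x,y,u,v$ are bounded. Lemma 1 gives
$$-|\tilde y_i||u_i|\le d_i\le|\tilde p_i||\tilde x_i|, \tag{15}$$
so $|d_i|=O(1+|\tilde q|)$ and $W$ is bounded below. By (14), $\sum_nQ(n)<\infty$ almost surely. Lemma 2 then shows that $\Delta(n)=\operatorname{dist}((y(n),q(n)),\mathcal S)\to0$.

By (9), (15) and Lemma 2, there is a constant $C_\varepsilon$ such that

$$|W|\le C_\varepsilon(1+\Delta^2)Q. \tag{16}$$

Hence $W(n)\to0$ almost surely. Since $W$ is a supermartingale bounded below, Fatou's lemma gives $W(n)\ge0$. Then (14) gives $cQ(n)\le W(n)$.

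Let $n_k$ be the first slot in which $\Delta>k$. By (14) and (16), $\mathbf E[W(n)\mathbf 1\{n<n_k\}]$ decays geometrically. By the Borel–Cantelli lemma, $Q(n)$ decays geometrically almost surely on $\{n_k=\infty\}$. The union of these events has probability one. Each step of $(y,q)$ has length $O(\sqrt Q)$, so the iterates converge geometrically, and their limit lies in $\mathcal S$. Finally, $x(n)-y(n)=u(n)\to0$. ■

## V. Oscillation above the Threshold

We use two families of networks. In both, there are $N$ users with two paths each, $E=\operatorname{diag}(G,G)$ when the rates are ordered by path number, and $R=E\mathbf 1$.

* *Two-Link:* $N=1$ and $G=1$. This is the topology of the same name in [1], with equal capacities.
* *Double Ring:* $N\ge11$ is prime, and there are two rings of $N$ links. Path $j$ of user $i$ uses links $i$ and $i+1\pmod N$ of ring $j$. Thus $G$ is the identity plus a cyclic shift.

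Take $m_i=0$, $M_i=3$ and $f_i(s)=w\ln s$. Then (H1)–(H2) hold. The matrix $G$ is invertible, and the unique optimal pair has $y^*=\mathbf 1$ and $E^Tq^*=\frac w2\mathbf 1$. Each component of $q^*$ is at least $w/4$.

The users run independent copies of one clock, with mean $\bar b$ and dispersion $D$. Put $T=G^TG$. Let $\lambda=1/2$ for the Two-Link network and $\lambda=2/N$ for the Double Ring.

Consider the differences $\eta_i=y_{i1}-y_{i2}$ and $\xi_i=p_{i1}-p_{i2}$. In any slot where all components of $x$, $z$ and $q'$ are positive, the utilities cancel from these differences. We get exactly

$$\xi'=\xi+\varepsilon T(\eta-\xi),\qquad \eta'=\eta-B\xi',\qquad B=\operatorname{diag}(b(X_i)). \tag{17}$$

Set $\kappa=\sqrt\varepsilon$, $r=\xi/\kappa$ and $\zeta=(\eta,r)$. Then (17) becomes

$$\zeta'=\zeta+\kappa(-Br,T\eta)+O(\kappa^2|\zeta|). \tag{18}$$

The averaged flow $\dot\eta=-\bar br$, $\dot r=T\eta$ conserves
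$$H(\zeta)=\frac{|\eta|^2}{2\bar b}+\frac12r^TT^{-1}r.$$
Let $\operatorname{av}$ denote the long-run time average along this flow. The next lemma expresses the fact that, on a large ring, the oscillation cannot stay concentrated on a few users.

*Lemma 6:* $\operatorname{av}\sum_i\eta_i^2r_i^2\le\lambda\bar bH\operatorname{av}|r|^2$. Moreover, $\operatorname{av}|r|^2\ge cH$ for some $c>0$.

*Proof:* Let $\Pi_k$ be the spectral projections of $T$, with eigenvalues $\mu_k$. Each $\Pi_k\eta$ oscillates harmonically at frequency $\omega_k=\sqrt{\bar b\mu_k}$, and $r=-\dot\eta/\bar b$. The two terms of $H$ therefore have equal averages. This gives $\operatorname{av}|\eta|^2=\bar bH$ and the second claim. For $N=1$, the first claim follows from $\operatorname{av}(\cos^2\sin^2)=\frac12\operatorname{av}(\cos^2)\operatorname{av}(\sin^2)$.

For the ring, let $t$ be a primitive $N$-th root of unity. Fourier diagonalization gives $\sqrt{\mu_k}=|t^k+t^{-k}|$ for $0\le k\le(N-1)/2$. Suppose that $\sum_kn_k\omega_k=0$ for integers with $0<\sum_k|n_k|\le4$. Then $t$ is a root of a nonzero integer polynomial of degree less than $N$ with at most eight terms. This is impossible, because the minimal polynomial of $t$ is $1+s+\dots+s^{N-1}$ and $N\ge11$.

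In particular the $\mu_k$ are distinct, and $(\Pi_k)_{ii}\le2/N$. It also follows that averages of quartic polynomials may be computed as if the modes had independent uniform phases. The contributions of one mode to $\eta_i$ and $r_i$ are multiples of a cosine and a sine with the same phase. Expanding gives
$$\operatorname{av}(\eta_i^2r_i^2)=\operatorname{av}(\eta_i^2)\operatorname{av}(r_i^2)-\frac12\sum_k\operatorname{av}\big[(\Pi_k\eta)_i^2\big]\operatorname{av}\big[(\Pi_kr)_i^2\big].$$
Finally,
$$\operatorname{av}(\eta_i^2)=\sum_k\operatorname{av}\big[(\Pi_k\eta)_i^2\big]\le\frac2N\operatorname{av}|\eta|^2=\lambda\bar bH.$$
Summing over $i$ proves the first claim. ■

*Lemma 7:* Suppose that $D(1-\lambda)>2$. For all sufficiently small $\varepsilon$, the recursion (17) satisfies $|\zeta(n)|\to\infty$ almost surely, from every $\zeta(0)\ne0$ and all initial clock states.

*Proof:* Growth of a second moment would not give an almost-sure statement, so we show that a negative moment decays. For small $\varepsilon$ the map (17) is invertible, so $\zeta$ never vanishes.

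Take $\delta=0$ in (4)–(5). In analogy with (7), put $d_i=-\xi_i\eta_i+\frac12\xi_i^2$, $\tau_i=\eta_i(\xi_i'-\xi_i)$ and
$$U=H+\sum_i\big(\rho_id_i+\psi_i\tau_i+\chi_i\xi_i^2\big)=H\,(1+O(\kappa)).$$
Substitution in (17) gives the following identities, up to errors $O(\kappa^3H)$:

$$\begin{aligned}
\tfrac12\big(r'^TT^{-1}r'-r^TT^{-1}r\big)&=\sum_i\big(-d_i+\tfrac12\tau_i-\tfrac12\xi_i^2\big),\\
\frac{\eta_i'^2-\eta_i^2}{2\bar b}&=\frac{b_i}{\bar b}\big(d_i-\tau_i-\tfrac12\xi_i^2\big)+\frac{b_i^2}{2\bar b}\xi_i^2,\\
d_i'-d_i&=-\tau_i+b_i\xi_i^2,\qquad \tau_i'=\tau_i,\qquad \xi_i'^2=\xi_i^2.
\end{aligned}$$

Combine them using (4)–(5), as in (12). This time the terms in $\tau_i$ cancel as well as those in $d_i$, leaving

$$\mathbf E_nU'-U=\kappa^2(D/2-1)|r|^2+O(\kappa^3H). \tag{19}$$

Since $\zeta'$ is $\mathcal F_n$-measurable,
$$U'-\mathbf E_nU'=-\frac\kappa{\bar b}\sum_i\big(\varphi(X_i')-P\varphi(X_i)\big)\eta_ir_i+O(\kappa^2H).$$
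Thus $U'-U=O(\kappa H)$, and independence of the clocks gives

$$\mathbf E_n(U'-U)^2=\frac{\kappa^2}{\bar b^2}\sum_i\nu(X_i)\eta_i^2r_i^2+O(\kappa^3H^2). \tag{20}$$

Choose $\theta>0$ with $D(1-(1+\theta)\lambda)>2$, and define the quartic form
$$g=\Big(\frac D2-1\Big)|r|^2H-\frac{(1+\theta)D}{2\bar b}\sum_i\eta_i^2r_i^2.$$
By Lemma 6, $\operatorname{av}g\ge c_1H^2$ for some $c_1>0$.

Call an expression *centered* if it is a finite sum of terms $k(X_i)\Theta(\zeta)$, where $\pi k=0$ and $\Theta$ is smooth off the origin and homogeneous of degree $-2\theta$. Taylor's formula, (19), (20) and $\pi\nu=\bar bD$ give
$$\mathbf E_nU'^{-\theta}-U^{-\theta}=-\theta\kappa^2H^{-\theta-2}g+\kappa^2(\text{centered})+O(\kappa^3H^{-\theta}).$$

The averaged flow acts as a bounded group on the finite-dimensional space of quartic forms. Hence $g-\operatorname{av}g$ is the derivative along the flow of some quartic form $g_1$. Let $\Psi=\theta H^{-\theta-2}g_1$. By (18), and because the flow conserves $H$,
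$$\kappa\Psi'-\kappa\Psi=\theta\kappa^2H^{-\theta-2}(g-\operatorname{av}g)-\kappa^2\sum_i(b(X_i)-\bar b)\,r_i\frac{\partial\Psi}{\partial\eta_i}+O(\kappa^3H^{-\theta}).$$
The sum over $i$ is centered.

For each centered term $k(X_i)\Theta$ in the last two displays, solve $P\hat k-\hat k=-k$. The expected increment of $\kappa^2\hat k(X_i)\Theta$ is $-\kappa^2k(X_i)\Theta+O(\kappa^3H^{-\theta})$. Add all these functions to $U^{-\theta}+\kappa\Psi$, and call the result $Z$. Then $Z=H^{-\theta}(1+O(\kappa))$, and for small $\kappa$,
$$\mathbf E_nZ'\le Z-\theta c_1\kappa^2H^{-\theta}+O(\kappa^3H^{-\theta})\le\big(1-\tfrac12\theta c_1\kappa^2\big)Z.$$
So $\sum_n\mathbf EZ(n)<\infty$, and $H(\zeta(n))\to\infty$ almost surely. ■

We now return to the nonlinear algorithm. Call a state *symmetric* if $\eta=\xi=0$.

*Proposition 8:* Consider the Double Ring with $D>2N/(N-2)$, or the Two-Link network with $D>4$. Let $w$ be sufficiently large, depending only on $N$. There is $\varepsilon_0>0$ such that the following holds for every $\varepsilon\in(0,\varepsilon_0)$ and every non-symmetric initial state with $|q(0)-q^*|\le1$. Almost surely, $x(n)$ does not converge, and
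$$\min_{i,j}x_{ij}(n)\le C_N\varepsilon\quad\text{for infinitely many } n,$$
where $C_N$ depends only on $N$.

*Proof:* We first show that the prices stay positive. In this step, $C$ denotes constants that depend only on $N$. The function
$$\ell(x)=f(y^*)-f(x)+\langle E^Tq^*,\tilde x\rangle$$
is nonnegative, and $x(y,q)$ minimizes $\ell(x)+\langle\tilde p,\tilde x\rangle+\frac12|x-y|^2$ over $\mathcal C$. For $w\ge4$ and $\tilde p\ne0$, the point $y^*-w^{-1/2}\tilde p/|\tilde p|$ lies in $\mathcal C$ and has $\ell\le C$. Comparison with this point gives $\langle\tilde p,\tilde x\rangle\le C-w^{-1/2}|\tilde p|$. Since $E$ is invertible and $e=E\tilde x$ is bounded,
$$|\tilde q'|^2\le|\tilde q+\varepsilon E\tilde x|^2\le|\tilde q|^2+\varepsilon\big(C-C^{-1}w^{-1/2}|\tilde q|\big).$$
Thus $|\tilde q(n)|\le C\sqrt w$ for all $n$. For large $w$ this is less than $w/4$, so the projection in U1 is never active.

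Next we show that a non-symmetric state never becomes symmetric. The best response has the form $x_{ij}=[y_{ij}-p_{ij}+\sigma_i]^+$ for a scalar $\sigma_i$, and the logarithm forces $x_i\ne0$. Suppose that $\eta'=\xi'=0$. If $\eta_i\ne0$, then $z_{i1}-z_{i2}$ is nonzero with the sign of $\eta_i$. So is the convex combination $\eta_i'$, a contradiction. Hence $\eta=0$, and therefore $|x_{\cdot1}-x_{\cdot2}|\le|\xi|$. Now
$$0=\xi'=\xi+\varepsilon T(x_{\cdot1}-x_{\cdot2})$$
and $\|T\|\le4$ force $\xi=0$ when $\varepsilon<1/4$.

Fix $n_0$. On the event that $x(n)$ and $z(n)$ are strictly positive for all $n\ge n_0$, the differences follow (17) from a nonzero state. They are also bounded. By Lemma 7, applied conditionally on $\mathcal F_{n_0}$, this event has probability zero. So almost surely some component of $x(n)$ or $z(n)$ vanishes for infinitely many $n$. Since $|x-z|\le|p'-p|\le C_N\varepsilon$, the stated bound follows.

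Finally, $q(n)-q(0)=\varepsilon E\sum_{k<n}(x(k)-\mathbf 1)$ is bounded. The only possible limit of $x(n)$ is therefore $\mathbf 1$, which is excluded when $C_N\varepsilon<1$. ■

*Remark:* Any clock with $D>2$ satisfies $D>2N/(N-2)$ for a large prime $N$. The constant 2 in Proposition 5 therefore cannot be raised for any clock. The initial state may be arbitrarily close to the optimum, and reducing $\varepsilon$ does not reduce the size of the swings.

## VI. Concluding Remarks

Under (H1)–(H2), the users of the multi-path proximal algorithm do not need a common refresh schedule. For small link step-sizes, it is enough that each user keep $\beta_i$ below twice the mean-to-variance ratio of its own refresh count. Above this level, smaller link step-sizes need not help. The proofs show why: in (4) and (19), the damping and the energy supplied by the clock have the same order in $\varepsilon$, with coefficients $-1$ and $D/2$.

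Some questions remain. We have not decided the boundary case $D=2$. The bound $\varepsilon_0$ in Proposition 5 depends on the error-bound constant of the network, and we have not made it explicit. Our model also keeps the price updates and best responses synchronous, free of delay and free of noise. It would be useful to know how feedback delay moves the threshold.

## Appendix: Proof of Lemma 2

Let $x=x(y,q)$ and $s=\min\{q,R-Ex\}$, componentwise. Since $-v=\min\{q/\varepsilon,R-Ex\}$ and $\varepsilon\le1$, we have $|s|\le|v|$. It suffices to prove the lemma with $s$ in place of $v$, and that statement does not involve $\varepsilon$.

We first work near $\mathcal S$. Obtain $\hat f$ from $f$ by replacing each non-affine $f_i$ with its second-order Taylor polynomial at $\sum_jx_{ij}^*$. The point $x^*$ is optimal for both objectives, because their gradients agree there. For either objective, each utility must be affine along a segment joining two optima. Hence every non-affine user has total rate $\sum_jx^*_{ij}$ at every optimum. The gradients of $f$ and $\hat f$ agree at all such points, so the two problems have the same optimal pairs. Thus $\mathcal S$ is the zero set of the piecewise affine map
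$$\Phi(x,q)=\big(x-\operatorname{proj}_{\mathcal C}(x+\nabla\hat f(x)-E^Tq),\ \min\{q,R-Ex\}\big).$$

Robinson's theorem [10] states that a multifunction whose graph is a finite union of polyhedra is locally upper Lipschitz. Applied to $\Phi^{-1}$ at $0$, it gives $\operatorname{dist}((x,q),\mathcal S)=O(|\Phi(x,q)|)$ whenever $|\Phi(x,q)|$ is small enough.

For $(y,q)$ near $\mathcal S$, the best response satisfies $x=\operatorname{proj}_{\mathcal C}(x+\nabla f(x)-E^Tq-u)$. Hence
$$|\Phi(x,q)|\le|u|+|s|+|\nabla f(x)-\nabla\hat f(x)|\le|u|+|s|+o(\operatorname{dist}(x,\mathcal S_y)).$$
Absorbing the last term and using $|x-y|=|u|$ proves the bound in a neighborhood of $\mathcal S$.

It remains to show that $|u|+|s|$ is bounded away from zero outside this neighborhood. Suppose instead that it tends to zero along a sequence. The vector $E^Tq+u$ is a supergradient of $\sum_iF_i$ at $x$, so
$$\langle q,R-Ex^\circ\rangle\le f(x)-f(x^\circ)+\langle u,x^\circ-x\rangle+\langle q,R-Ex\rangle\le O(1)+|s|\,(|q|+O(1)).$$
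Since $R-Ex^\circ>0$ and $s\to0$, the prices are bounded along the sequence. By continuity of $x(y,q)$, any limit point has $u=s=0$ and so lies in $\mathcal S$. This is a contradiction. ■
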